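# The optimal anti-Hessenberg bandwidth of Gaussian palindromic and alternating pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving pole-swapping algorithms for palindromic and alternating eigenvalue problems require anti-Hessenberg input, with at most one nonzero anti-diagonal above the main one. We determine how close a dense pencil of order $n$ with independent, identically distributed, circular complex Gaussian entries can come to this form. With probability tending to one, the least number of such anti-diagonals attainable by a congruence is $(\sqrt2/\pi+o(1))\log n$, and reaching any fixed number requires a relative backward error of at least $(1/4-o(1))(\log n)/n$. The exponent of the upper tail is also determined.

## 1. Introduction

The standard algorithms for dense eigenvalue problems first reduce the problem to a condensed form and then iterate on that form. For an unstructured pencil the first phase always succeeds. The pole-swapping algorithm of Camps, Meerbergen, and Vandebril [6], for example, acts on Hessenberg pairs, and every pencil is unitarily equivalent to such a pair.

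For palindromic and alternating pencils one wants to use only congruences, since these preserve the structure. Kressner, Schröder, and Watkins [15] gave bulge-chasing algorithms of this kind, and Mach, Steel, Vandebril, and Watkins [19] generalized them to pole-swapping algorithms. Both papers start from anti-Hessenberg form, and [19] points out that an efficient structured reduction to this form is known only in special cases. One might hope to reach general pencils by finding a better reduction, by allowing a few more nonzero anti-diagonals, or by allowing a small perturbation.

In this paper we measure how far these ideas can go on a dense complex Gaussian pencil. We prove that the best congruence leaves $(\sqrt2/\pi+o(1))\log n$ nonzero anti-diagonals above the main one, with probability tending to one. Thus an extension of [19] to any fixed bandwidth misses almost all of these pencils, while logarithmic bandwidth accommodates almost all of them. The lower bound survives every perturbation of relative size $o((\log n)/n)$.

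Mehl [20] related anti-Hessenberg forms to inertia, and Li and Sze [18] expressed the largest dimension of an isotropic subspace in terms of inertia. Their work reduces our question to finding the maximum signature of $H_1\cos\theta+H_2\sin\theta$, where $H_1$ and $H_2$ are independent matrices from the Gaussian unitary ensemble (GUE). At a single angle the signature has size $\sqrt{\log n}$ by Gustavsson's theorem [11], so the unboundedness of the bandwidth already follows from known results. Its growth rate and the constant appear to be new. For the real symmetric analog, Lerario [16] bounded the expected maximum by $O(\sqrt n)$, and Lerario and Lundberg [17] improved this to $O(n^c)$ for every $c>0$.

Several related extremal problems have been solved. Bao and Cipolloni [3] treated the largest eigenvalue of the same rotating family. Claeys, Fahs, Lambert, and Webb [7] found the maximal fluctuation of the eigenvalue counting function of a single matrix. Keles [13] did so for the Ornstein–Uhlenbeck matrix process, over space-time regions of positive area. Our maximum is taken at one point in the middle of the spectrum, along a process that is not Markov.

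We use the multiscale second moment method of Kistler [14], which Arguin, Belius, and Bourgade [2] applied to random matrices. The method needs only two angles at a time, and, as in [3], two angles behave like two times of the Ornstein–Uhlenbeck process. More general two-time asymptotics are available in [4, 13]. We give short direct proofs of the estimates that we need.

Our asymptotic results concern only the circular complex Gaussian ensemble, and they concern existence rather than the cost of a reduction. In particular, they say nothing about the control problems in [19] that have no eigenvalues on the unit circle or the imaginary axis.

## 2. Basic definitions and facts

A *palindromic* pencil has the form $A-zA^*$ with $A\in\mathbb C^{n\times n}$. An *alternating* pencil has the form $A_1-zA_2$ with $A_1^*=A_1$ and $A_2^*=-A_2$, and we represent it by the single matrix $A=A_1+A_2$. A pencil is *regular* if its determinant is not identically zero. The symbol $\|\cdot\|$ denotes the operator norm, or the supremum norm of a function.

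A matrix is *anti-$k$-Hessenberg* if its $(i,j)$ entry vanishes whenever $i+j\le n-k$. The case $k=0$ is anti-triangular form, and $k=1$ is the form used in [19]. Because the pattern is symmetric, $Q^*AQ$ has it if and only if both $Q^*A_1Q$ and $Q^*A_2Q$ do. We can therefore treat the two structures together.

The *optimal bandwidth* $w(A)$ is the least $k\ge0$ such that $Q^*AQ$ is anti-$k$-Hessenberg for some nonsingular $Q$. The pattern depends only on the spaces spanned by the leading columns of $Q$, so requiring $Q$ to be unitary does not change $w(A)$.

Write $A=H_1+iH_2$ with $H_1$ and $H_2$ Hermitian, and put
$$
H(\theta)=\tfrac12\left(e^{-i\theta}A+e^{i\theta}A^*\right)=H_1\cos\theta+H_2\sin\theta .
$$
Let $n_+$ denote the number of positive eigenvalues, and define
$$
s(A)=2\max_\theta n_+(H(\theta))-n .
$$
If the pencil is regular, some $H(\theta)$ is nonsingular. Since $H(\theta+\pi)=-H(\theta)$, we then have $s(A)\ge0$.

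A subspace $\mathcal V$ is *isotropic* if $x^*Ay=0$ for all $x,y\in\mathcal V$. Li and Sze [18, Theorem 3.1] proved that the largest dimension $d$ of an isotropic subspace is the minimum over $\theta$ of the number of nonnegative eigenvalues of $H(\theta)$. In our notation,
$$
d=(n-s(A))/2 .
$$
The following consequence is essentially contained in [18, 20]. We include a proof for completeness.

**Proposition 2.1.** *Every $A$ satisfies $w(A)\ge s(A)-1$. If $A-zA^*$ is regular, then also $w(A)\le s(A)$.*

*Proof.* An anti-$k$-Hessenberg matrix has a zero leading block of order $\lfloor (n-k)/2\rfloor$. Hence $d\ge(n-w(A)-1)/2$, which is the first claim.

For the second, let $k=s(A)=n-2d\ge 0$. We construct nested spaces $\mathcal V_j$ and $\mathcal W_j$, for $j=d,\ldots,0$, with
$$
\dim\mathcal V_j=j,\qquad \dim\mathcal W_j=j+k,\qquad A\mathcal V_j+A^*\mathcal V_j\subseteq\mathcal W_j .
$$
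Start with an isotropic $\mathcal V_d$ and $\mathcal W_d=\mathcal V_d^\perp$.

Given the spaces for some $j\ge1$, choose $(\alpha,\beta)\ne(0,0)$ so that $\alpha A+\beta A^*$ does not map $\mathcal V_j$ onto $\mathcal W_j$. Any choice works if $k>0$, and a root of the determinant works if $k=0$. Take a nonzero $y\in\mathcal W_j$ orthogonal to the image. The functionals $x\mapsto y^*Ax$ and $x\mapsto y^*A^*x$ on $\mathcal V_j$ are linearly dependent, so both vanish on a hyperplane $\mathcal V_{j-1}$. Put $\mathcal W_{j-1}=\mathcal W_j\cap y^\perp$.

Now choose a unitary $Q$ whose leading columns span the spaces
$$
\mathcal V_1\subset\cdots\subset\mathcal V_d=\mathcal W_d^\perp\subset\cdots\subset\mathcal W_0^\perp ,
$$
which have dimensions $1,\ldots,2d$. If $j\le i$ and $i+j\le 2d=n-k$, then $q_j\in\mathcal V_j$ and $q_i\in\mathcal W_j^\perp$. Therefore $q_i^*Aq_j=q_j^*Aq_i=0$. ∎

## 3. Gaussian pencils

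From now on the real and imaginary parts of the entries of $A$ are independent $N(0,1/n)$ variables. The scaling does not affect $w(A)$. The matrices $H_1$ and $H_2$ are then independent GUE matrices, with density proportional to $\exp(-\frac n2\operatorname{tr}H^2)$. The same is true of $H(\theta)$ and $H(\theta+\pi/2)$ for each $\theta$. The pencil is almost surely regular.

We abbreviate
$$
L=\log n,\qquad \kappa=\sqrt2/\pi .
$$

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, the following statements hold for the Gaussian matrix $A$ with probability at least $1-n^{-c}$:*

*(a) $w(A)\le(\kappa+\varepsilon)\log n$.*

*(b) For all $E\in\mathbb C^{n\times n}$ simultaneously,*
$$
w(A+E)\ge(\kappa-\varepsilon)\log n-\frac2\pi\,n\|E\| .
$$

Taking $E=0$ shows that $w(A)/\log n\to\kappa$ in probability. We can also say how rare the pencils of larger bandwidth are.

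**Theorem 3.2.** *For the Gaussian matrix $A$ and each fixed $x>\kappa$,*
$$
\mathbb P\big(w(A)\ge x\log n\big)=n^{1/2-\pi^2x^2/4+o(1)} .
$$

Since $w(A)\le n$, the two theorems imply $\mathbb E\,w(A)\sim\kappa\log n$. By Proposition 2.1 they also give the size of the largest isotropic subspace, namely
$$
d=\frac n2-\Big(\frac1{\pi\sqrt2}+o(1)\Big)\log n
$$
with probability tending to one. The proofs occupy Sections 5–7.

## 4. Stability

A numerical reduction need only return a matrix congruent to some nearby $A+E$. Part (b) of Theorem 3.1 limits how near that matrix can be, even if $E$ is chosen with full knowledge of $A$.

**Corollary 4.1.** *Let $k=o(\log n)$ and $\varepsilon>0$. With probability tending to one, the Gaussian matrix $A$ has the following property. Whenever $Q$ is nonsingular and $Q^*(A+E)Q$ is anti-$k$-Hessenberg,*
$$
\frac{\|E\|}{\|A\|}\ge\Big(\frac14-\varepsilon\Big)\frac{\log n}{n}.
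$$

*Proof.* Theorem 3.1(b) gives $\|E\|\ge(1/\sqrt2-o(1))L/n$, and $\|A\|\to2\sqrt2$ in probability [9]. ∎

The bound does not involve the unit roundoff, so raising the working precision cannot lower it.

## 5. Splitting the signature into scales

The signature of a Hermitian matrix $H$ is $\operatorname{tr}\operatorname{sgn}(H)$. For $0\le a<b\le\infty$ let
$$
g_{a,b}(x)=\frac2\pi\int_a^b\frac{x}{x^2+y^2}\,dy .
$$
This function is odd, it satisfies $|g_{a,b}(x)|\le\min(1,b/|x|)$, and $g_{0,\infty}=\operatorname{sgn}$.

Fix an integer $M\ge3$ and put
$$
m=M-2,\qquad \eta_j=n^{-j/M},\qquad v=\frac{2L}{\pi^2M}.
$$
Define $g_j=g_{\eta_{j+1},\eta_j}$ for $j=1,\ldots,m$, and let $r=\operatorname{sgn}-\sum_j g_j$. Then $r$ is odd and $|r|\le1$. With
$$
X_j(\theta)=\operatorname{tr}g_j(H(\theta)),\qquad X(\theta)=\sum_{j=1}^mX_j(\theta),
$$
the signature of $H(\theta)$ is $X(\theta)+\operatorname{tr}r(H(\theta))$.

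### Where the constant comes from

The following picture is only motivation. Each $X_j$ behaves like a centered Gaussian variable of variance $v$, and it forgets its value when the angle changes by about $\sqrt{\eta_j}$. For large $M$ the total variance is near $2L/\pi^2$, and there are about $\sqrt n$ effectively different angles. This suggests a maximum near $\sqrt{2\cdot(2L/\pi^2)\cdot(L/2)}=\kappa L$.

### Three estimates

The proof rests on three lemmas, which are justified in Section 7. In them $H$ is a GUE matrix, and $N(H,I)$ is the number of its eigenvalues in $I$.

**Lemma 5.1.** *For all $\varepsilon,D>0$ there is an $M_0(\varepsilon,D)$ with the following property. If $M\ge M_0$ is fixed and $n$ is large, then*
$$
\mathbb P\big(|\operatorname{tr}r(H)|>\varepsilon L\big)\le n^{-D},\qquad
\mathbb P\big(N(H,I)>n|I|/\pi+\varepsilon L\big)\le n^{-D}
$$
*for every interval $I\subseteq[-2L/n,2L/n]$.*

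**Lemma 5.2.** *For fixed $M$ and fixed real $\lambda_1,\ldots,\lambda_m$,*
$$
\log\mathbb E\exp\Big(\sum_j\lambda_j\operatorname{tr}g_j(H)\Big)=\frac v2\sum_j\lambda_j^2+o(L).
$$

**Lemma 5.3.** *Fix $b,\gamma>0$. Let $1/n\le\eta\le1$, and let $f$ and $g$ be real Borel functions with $|f|\le b$ and $|g(x)|\le b\min(1,\eta/|x|)$. If $\theta,\theta'\in[0,1]$ and $\sin^2(\theta-\theta')\ge n^\gamma\eta$, then*
$$
\mathbb E\,e^{\operatorname{tr}f(H(\theta))+\operatorname{tr}g(H(\theta'))}
=\big(1+O(n^{-\gamma}L)\big)\,\mathbb E\,e^{\operatorname{tr}f(H)}\;\mathbb E\,e^{\operatorname{tr}g(H)} .
$$
*The implied constant depends only on $b$ and $\gamma$.*

## 6. Building the proof from the estimates

### The upper bounds

We show that, for each fixed $x>0$,
$$
\mathbb P(s(A)\ge xL)\le n^{1/2-\pi^2x^2/4+o(1)}. \tag{6.1}
$$
The exponent is negative when $x>\kappa$. By Proposition 2.1, this proves Theorem 3.1(a) and the upper bound in Theorem 3.2.

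Fix $0<\varepsilon<\min(1/2,x/4)$, $D>0$, and $M\ge M_0(\varepsilon,D+1)$. Divide the circle into $\lceil n^{1/2+\varepsilon}\rceil$ equal arcs.

We first control the motion of the eigenvalues on each arc, by an argument also used in [3]. The ordered eigenvalues $\mu_i(\theta)$ of $H(\theta)$ are Lipschitz functions of $\theta$. At a fixed angle they are almost surely simple, and
$$
\mu_i'(\theta)=u^*H(\theta+\pi/2)u,
$$
where $u$ is a unit eigenvector of $H(\theta)$. By independence this derivative is $N(0,1/n)$. Jensen's inequality gives, for each arc $J$ and each $p\ge1$,
$$
\mathbb E\Big(\int_J|\mu_i'(\theta)|\,d\theta\Big)^p\le C_p\big(|J|\,n^{-1/2}\big)^p=O(n^{-p-\varepsilon p}).
$$
Take $p$ large and apply Markov's inequality and a union bound. With probability at least $1-n^{-D}$, no eigenvalue moves by more than $1/n$ on any arc.

On this event, if $\theta$ lies in an arc with endpoint $\theta_0$, then
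$$
n_+(H(\theta))\le n_+(H(\theta_0))+N\big(H(\theta_0),(-1/n,0]\big).
$$
The matrices $H(\theta_0)$ are almost surely nonsingular. Applying Lemma 5.1 at every endpoint, we obtain
$$
s(A)\le\max_{\theta_0}X(\theta_0)+4\varepsilon L
$$
outside an event of probability $O(n^{-D})$.

Put $y=x-4\varepsilon$ and $\lambda=\pi^2y/2$. Since $mv\le2L/\pi^2$, Lemma 5.2 gives
$$
\mathbb P(X(\theta_0)\ge yL)\le e^{-\lambda yL}\,\mathbb E\,e^{\lambda X(\theta_0)}\le n^{-\pi^2y^2/4+o(1)} .
$$
Summing over the endpoints yields
$$
\mathbb P(s(A)\ge xL)\le n^{1/2+\varepsilon-\pi^2y^2/4+o(1)}+O(n^{-D}).
$$
Since $\varepsilon$ can be arbitrarily small and $D$ arbitrarily large, (6.1) follows.

### Counting good angles

For the lower bounds, fix $M$ and positive parameters $\beta,\gamma,\tau$, to be chosen later. Put $\lambda=\beta\pi/\sqrt2$, so that
$$
\lambda v=\frac{\beta\kappa L}{M},\qquad \frac{\lambda^2v}2=\frac{\beta^2L}{2M}.
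$$
Let $\Theta=\{0,1/n,\ldots,(n-1)/n\}$. Call $\theta\in\Theta$ *good* if $|X_j(\theta)-\lambda v|\le\tau L$ for every $j$. At a good angle,
$$
X(\theta)\ge\big(\beta\kappa\,m/M-M\tau\big)L . \tag{6.2}
$$
We count the good angles with weights:
$$
Z=\mathbb E\,e^{\lambda X(0)},\qquad
Y(\theta)=Z^{-1}e^{\lambda X(\theta)}\mathbf 1_{\{\theta\text{ good}\}},\qquad
W=\frac1n\sum_{\theta\in\Theta}Y(\theta).
$$
A good angle exists exactly when $W>0$.

For the first moment, let $t=\tau L/v$, which is independent of $n$. By Lemma 5.2,
$$
0\le1-\mathbb EW\le\sum_{j,\pm}Z^{-1}\,\mathbb E\,e^{\lambda X(0)\pm t(X_j(0)-\lambda v)-t\tau L}
=n^{-t\tau/2+o(1)} . \tag{6.3}
$$

For the second moment, assign to each pair $(\theta,\theta')\in\Theta^2$ the number $l$ of indices $j\in\{1,\ldots,m\}$ with $\sin^2(\theta-\theta')<n^\gamma\eta_j$. These indices are $1,\ldots,l$. Use the goodness of $\theta'$ to bound $X_1(\theta'),\ldots,X_l(\theta')$, and then discard both indicators. This gives
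$$
\mathbb E\,Y(\theta)Y(\theta')\le Z^{-2}e^{l\lambda(\lambda v+\tau L)}\;
\mathbb E\exp\Big(\lambda X(\theta)+\lambda\sum_{j>l}X_j(\theta')\Big).
$$
If $l<m$, Lemma 5.3 with $\eta=\eta_{l+1}$ factors the last expectation. If $l=m$, there is nothing to factor.

For $l=0$ the resulting bound is $1+O(n^{-\gamma}L)$. For $l\ge1$, Lemma 5.2 turns it into
$$
\exp\big(l\lambda^2v/2+l\lambda\tau L+o(L)\big)=n^{\,l(\beta^2/(2M)+\lambda\tau)+o(1)} .
$$
Since $\sin t\ge t/2$ on $[0,1]$, the fraction of pairs with a given $l\ge1$ is at most $5n^{\gamma/2-l/(2M)}$. Consequently
$$
\mathbb EW^2\le1+O(n^{-\gamma}L)+\sum_{l=1}^m n^{\gamma/2+l\left((\beta^2-1)/(2M)+\lambda\tau\right)+o(1)} . \tag{6.4}
$$

### Proof of Theorem 3.1(b)

Choose $0<\beta<1$ and $M\ge M_0(\varepsilon,3)$ so that $\beta\kappa\,m/M\ge\kappa-\varepsilon$. Put
$$
\gamma=\frac{1-\beta^2}{4M},\qquad \tau=\min(\gamma/\lambda,\ \varepsilon/M).
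$$
Every exponent in the sum in (6.4) is then at most $-\gamma/2+o(1)$. Together with (6.3), this gives
$$
\mathbb P(W=0)\le\mathbb E(W-1)^2\le n^{-c}
$$
for some $c>0$.

Apply Lemma 5.1 at every angle in $\Theta$, using the intervals $(0,j/n]$ for $1\le j\le\lceil L\rceil$. The total probability of failure is $O(L/n^2)$. Outside these exceptional events, (6.2) provides an angle $\theta$ such that
$$
2n_+(H(\theta))-n\ge(\kappa-3\varepsilon)L
$$
and
$$
N\big(H(\theta),(0,t]\big)\le(nt+1)/\pi+\varepsilon L\qquad(0\le t\le L/n).
$$

Now let $E$ be any matrix with $t=\|E\|\le L/n$. Replacing $A$ by $A+E$ changes $H(\theta)$ by at most $t$ in norm. By Weyl's inequality, every eigenvalue greater than $t$ remains positive. Proposition 2.1 therefore gives, for large $n$,
$$
w(A+E)\ge s(A+E)-1\ge(\kappa-6\varepsilon)L-\frac2\pi nt .
$$
If $t>L/n$, the right-hand side is negative, so the conclusion holds trivially. Replacing $\varepsilon$ by $\varepsilon/6$ and decreasing $c$ completes the proof. ∎

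### Proof of the lower bound in Theorem 3.2

Fix $\beta>x/\kappa>1$ and $0<\varepsilon<1$ with $\beta\kappa-4\varepsilon>x$. Let $D=\beta^2+\lambda+3$, and choose $M\ge M_0(\varepsilon,D)$ so that $\beta\kappa\,m/M\ge\beta\kappa-\varepsilon$. Put $\gamma=\varepsilon$ and $\tau=\varepsilon/M$. By (6.3), (6.4), and the Cauchy–Schwarz inequality,
$$
\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge n^{-(\beta^2-1)/2-(\lambda+1/2)\varepsilon-o(1)} .
$$
The event that $|\operatorname{tr}r(H(\theta))|>\varepsilon L$ for some $\theta\in\Theta$ has probability at most $n^{1-D}$, which is negligible in comparison. Outside that event, $W>0$ implies
$$
w(A)\ge(\beta\kappa-3\varepsilon)L-1\ge xL
$$
for large $n$. Let $\varepsilon\to0$ and then $\beta\downarrow x/\kappa$. Since $(\beta^2-1)/2\to\pi^2x^2/4-1/2$, the proof is complete. ∎

## 7. Justification of the estimates

We recall some standard facts about the GUE [1, 8]. Let $\varphi_0,\varphi_1,\ldots$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, scaled so that $\varphi_j$ is a polynomial of degree $j$ times $e^{-nx^2/4}$. Let $P$ be the orthogonal projector onto the span of $\varphi_0,\ldots,\varphi_{n-1}$, and let $K$ be its kernel. The eigenvalues of $H$ form a determinantal process with kernel $K$, and
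$$
(x-x')K(x,x')=\varphi_n(x)\varphi_{n-1}(x')-\varphi_{n-1}(x)\varphi_n(x'). \tag{7.1}
$$
In particular, $\iint(x-x')^2K^2=2$.

The Plancherel–Rotach asymptotics [8, 21] give an absolute constant $C$ such that
$$
\varphi_j(x)^2\le C\qquad(|x|\le1,\ j\ge n/2), \tag{7.2}
$$
and they show that
$$
K(x,x)/n\to\sqrt{4-x^2}/(2\pi)\quad\text{uniformly on }[-1,1]. \tag{7.3}
$$

For a bounded function $h$, possibly complex, put
$$
\sigma(h)^2=\mathbb E\,|\operatorname{tr}h(H)-\mathbb E\operatorname{tr}h(H)|^2
=\frac12\iint|h(x)-h(x')|^2K(x,x')^2\,dx\,dx' .
$$
Then $\sigma$ is a seminorm, and $\sigma(h_1h_2)\le\|h_1\|\sigma(h_2)+\|h_2\|\sigma(h_1)$. We identify functions with multiplication operators and write $\|\cdot\|_F$ for the Hilbert–Schmidt norm. For real $h$ we have $\sigma(h)=\|(I-P)hP\|_F$.

### Tilting the ensemble

For bounded real $f$, let $\mathbb E_f$ denote expectation with respect to the GUE law reweighted by $e^{\operatorname{tr}f(H)}$ and normalized. The eigenvalues remain determinantal, with the orthogonal projector $P_f$ onto $e^{f/2}\operatorname{range}(P)$ in place of $P$.

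We have $P_f=e^{f/2}Pe^{-f/2}P_f$ and $(I-P_f)e^{f/2}P=0$. Hence
$$
(I-P_f)hP_f=(I-P_f)\,e^{f/2}\,(I-P)hP\,e^{-f/2}P_f .
$$
Taking Hilbert–Schmidt norms, and treating real and imaginary parts separately, we obtain
$$
\mathbb E_f|\operatorname{tr}h(H)-\mathbb E_f\operatorname{tr}h(H)|^2\le e^{2\|f\|}\sigma(h)^2 . \tag{7.4}
$$
The derivative of $\mathbb E_{tf}\operatorname{tr}h(H)$ with respect to $t$ is the covariance of $\operatorname{tr}h(H)$ and $\operatorname{tr}f(H)$ under $\mathbb E_{tf}$. The second derivative of $\log\mathbb E\,e^{t\operatorname{tr}f(H)}$ is the variance of $\operatorname{tr}f(H)$ under the same law. Integrating over $0\le t\le1$ gives
$$
|\mathbb E_f\operatorname{tr}h(H)-\mathbb E\operatorname{tr}h(H)|\le e^{2\|f\|}\sigma(f)\sigma(h), \tag{7.5}
$$
$$
\log\mathbb E\,e^{\operatorname{tr}f(H)-\mathbb E\operatorname{tr}f(H)}\le\tfrac12e^{2\|f\|}\sigma(f)^2 . \tag{7.6}
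$$
Bounds of the type (7.6) are due to Breuer and Duits [5].

### Proof of Lemma 5.1

In this proof $C$ denotes absolute constants. Let $\psi_y(x)=1/(x-iy)$. Its real part is $x/(x^2+y^2)$, and
$$
|\psi_y(x)-\psi_y(x')|=|x-x'|\,|\psi_y(x)|\,|\psi_y(x')| .
$$
Suppose $0<y'\le y\le1$, and put $\omega=|\psi_y\psi_{y'}|$. Splitting the integral at $|x|=y'$, $y$, and $1$, and using (7.2), we find
$$
\int\omega\varphi_j^2\le Cy^{-1}\big(1+\log(y/y')\big),\qquad j=n-1,\,n .
$$
By (7.1), the covariance of $\operatorname{tr}\operatorname{Re}\psi_y(H)$ and $\operatorname{tr}\operatorname{Re}\psi_{y'}(H)$ is bounded in modulus by
$$
\frac12\iint\omega(x)\omega(x')(x-x')^2K^2
\le2\int\omega\varphi_n^2\int\omega\varphi_{n-1}^2
\le Cy^{-2}\big(1+\log(y/y')\big)^2 .
$$
For $y'=y$ the same integral equals $\sigma(\psi_y)^2$. Since $\int_0^y(1+\log(y/y'))^2dy'=5y$, we conclude that
$$
\sigma(\psi_y)\le C/y,\qquad \sigma(g_{a,b})^2\le C\log(b/a)\quad(0<a<b\le1). \tag{7.7}
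$$

Now decompose
$$
r=g_{0,1/n}+g_{1/n,\eta_{m+1}}+g_{\eta_1,1}+g_{1,\infty}.
$$
The first term satisfies $\sigma^2\le\int g_{0,1/n}(x)^2K(x,x)\,dx\le C$, by (7.3) and $\int K(x,x)\,dx=n$. The last term is $(2/\pi)\arctan x$, which is $1$-Lipschitz, so its variance is at most $1$ by (7.1). Applying (7.7) to the middle terms gives
$$
\sigma(r)^2\le C(1+L/M).
$$
Also $\mathbb E\operatorname{tr}r(H)=0$, because $r$ is odd.

Next let $I\subseteq[-2L/n,2L/n]$ be an interval. Then $\sigma(\mathbf 1_I)^2=\int_I\int_{I^c}K^2$. On $[-1,1]^2$, equations (7.1)–(7.3) give $K^2\le C\min(n^2,|x-x'|^{-2})$. The region $|x'|>1$ contributes at most $4\iint(x-x')^2K^2=8$. Hence
$$
\sigma(\mathbf 1_I)^2\le C\log(2+n|I|)=o(L).
$$
By (7.3), $\mathbb EN(H,I)=n|I|/\pi+o(L)$, uniformly in $I$.

Finally, suppose $h$ is real and $\|h\|\le1$. Apply (7.6) to $\pm\Lambda h$ with $\Lambda=2(D+2)/\varepsilon$. Markov's inequality gives
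$$
\mathbb P\big(|\operatorname{tr}h(H)-\mathbb E\operatorname{tr}h(H)|>\varepsilon L/2\big)
\le2n^{-D-2}\exp\big(\tfrac12\Lambda^2e^{2\Lambda}\sigma(h)^2\big).
$$
The last factor is at most $n$ for $h=r$ if $M$ and $n$ are large, and for $h=\mathbf 1_I$ if $n$ is large. ∎

### Proof of Lemma 5.2

We use Johansson's loop equation method [12]. Let $f=\sum_j\lambda_jg_j$. All estimates in this proof are uniform for bounded $\lambda_j$ and for
$$
y,\eta\in[\eta_{m+1},\eta_1]=[n^{-1+1/M},\,n^{-1/M}].
$$
We have $\|f\|=O(1)$, and $\sigma(f)=O(\sqrt L)$ by (7.7). Writing $p_\eta(x)=\eta/(x^2+\eta^2)=\operatorname{Im}\psi_\eta(x)$, we also have
$$
f'=\frac2\pi\sum_j\lambda_j\,(p_{\eta_{j+1}}-p_{\eta_j}).
$$

The tilted eigenvalue density $\rho$ is proportional to
$$
\prod_{i<j}(x_i-x_j)^2\prod_ie^{f(x_i)-nx_i^2/2}.
$$
Put $G=\sum_i\psi_y(x_i)$. Expanding the identity $\int\sum_i\partial_i(\psi_y(x_i)\rho)=0$ gives
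$$
\mathbb E_f\big(G^2+inyG+n^2\big)=\mathbb E_f\operatorname{tr}(f'\psi_y)(H).
$$
Let $G_f=\mathbb E_fG$ and $G_0=\mathbb EG$, and subtract the same equation with $f=0$. By (7.4) and (7.7),
$$
(G_f-G_0)(G_f+G_0+iny)=\mathbb E_f\operatorname{tr}(f'\psi_y)(H)+O(y^{-2}). \tag{7.8}
$$

By symmetry $G_0$ is purely imaginary. Since $\int p_y=\pi$ and $p_y$ concentrates at $0$, (7.3) gives $G_0=in(1+o(1))$. By (7.5), $G_f-G_0=O(\sqrt L/y)=o(n)$. The second factor on the left of (7.8) is therefore $2in(1+o(1))$.

To evaluate the right side, we use symmetry, (7.3), and $\int p_\eta p_y=\pi/(\eta+y)$ to get
$$
\mathbb E\operatorname{tr}(p_\eta\psi_y)(H)=i\int p_\eta(x)p_y(x)K(x,x)\,dx=\frac{in(1+o(1))}{\eta+y}.
$$
Here the region $|x|>\delta$ contributes only $O(n\eta y)$ for each fixed $\delta>0$. The product rule for $\sigma$ gives $\sigma(p_\eta\psi_y)=O(1/(\eta y))$. By (7.5), passing from $\mathbb E$ to $\mathbb E_f$ changes the result by
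$$
O\big(\sqrt L/(\eta y)\big)=o\big(n/(\eta+y)\big).
$$
Since $y^{-2}=o(n/y)$, equation (7.8) becomes
$$
\operatorname{Re}G_f=\frac1\pi\sum_j\lambda_j\Big(\frac1{\eta_{j+1}+y}-\frac1{\eta_j+y}\Big)+o(1/y).
$$

The integral $\int_{\eta_{k+1}}^{\eta_k}dy/(\eta_j+y)$ equals $L/M+O(1)$ if $j>k$, and it is $O(1)$ if $j\le k$. It follows that
$$
\mathbb E_f\operatorname{tr}g_k(H)=\frac2\pi\int_{\eta_{k+1}}^{\eta_k}\operatorname{Re}G_f\,dy=\lambda_kv+o(L).
$$
The lemma now follows from $\log\mathbb E\,e^{\operatorname{tr}f(H)}=\int_0^1\mathbb E_{tf}\operatorname{tr}f(H)\,dt$. ∎

### Proof of Lemma 5.3

Let $q=\cos(\theta-\theta')\in(0,1)$. The pair $(H,H')=(H(\theta),H(\theta'))$ has density proportional to
$$
\exp\Big(-\frac{n\operatorname{tr}(H^2+H'^2-2qHH')}{2(1-q^2)}\Big).
$$
By the Harish-Chandra–Itzykson–Zuber integral and Mehler's formula (see [10]), the joint eigenvalue density is proportional to
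$$
\det[\varphi_{i-1}(x_j)]\;\det[T(x_i,x_j')]\;\det[\varphi_{i-1}(x_j')],
$$
where $T$ is the integral operator with $T\varphi_j=q^j\varphi_j$. Two applications of Andréief's identity give
$$
\mathbb E\,e^{\operatorname{tr}f(H)+\operatorname{tr}g(H')}=\frac{\det(Pe^fTe^gP)}{\det(PTP)}. \tag{7.9}
$$
These determinants, and those below, are taken on $\operatorname{range}(P)$.

Let $\Gamma_f$ be the operator $Pe^fP$ on $\operatorname{range}(P)$. Then $\det\Gamma_f=\mathbb E\,e^{\operatorname{tr}f(H)}$ and $\|\Gamma_f^{-1}\|\le e^b$. Put
$$
U_f=(I-P)e^fP\,\Gamma_f^{-1},
$$
so that $\|U_f\|\le e^{2b}$ and $e^fP=(P+U_f)\Gamma_f$. Define $\Gamma_g$ and $U_g$ in the same way. Since $T$ commutes with $P$,
$$
Pe^fTe^gP=\Gamma_f\,(PTP+U_f^*TU_g)\,\Gamma_g .
$$
Define $R$ by $R\varphi_j=q^{|j-n|}\varphi_j$. Then $T=q^nR$ on $\operatorname{range}(I-P)$, and $(PTP)^{-1}=q^{-n}R$ on $\operatorname{range}(P)$. Therefore (7.9) equals
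$$
\det\Gamma_f\,\det\Gamma_g\,\det\big(I+U_f^*RU_gR\big).
$$
The inequality $|\det(I+B)-1|\le e^{\|B\|_*}-1$, where $\|\cdot\|_*$ is the trace norm, reduces the lemma to showing that $\|RU_gR\|_*=O(n^{-\gamma}L)$.

Let $u=e^g-1$, so that $|u(x)|\le C\min(1,\eta/|x|)$. From $\Gamma_g=P+PuP$ we get $\Gamma_g^{-1}=P-\Gamma_g^{-1}PuP$. Hence
$$
U_g=(I-P)\big(u-uP\Gamma_g^{-1}Pu\big)P=(I-P)\,|u|^{1/2}V|u|^{1/2}P
$$
for an operator $V$ with $\|V\|\le1+e^b\|u\|$. As $R$ commutes with $P$,
$$
\|RU_gR\|_*\le C\,\big\|R|u|^{1/2}\big\|_F^2=C\sum_{j\ge0}q^{2|j-n|}\int|u|\varphi_j^2 .
$$
For $j\ge n/2$ the integral is $O(\eta L)$ by (7.2). These terms contribute
$$
O\big(\eta L/(1-q^2)\big)=O(n^{-\gamma}L).
$$
The terms with $j<n/2$ contribute at most
$$
Cnq^n\le Cn\,e^{-n(1-q^2)/2}\le Cn\,e^{-n^\gamma/2},
$$
because $1-q^2\ge n^\gamma\eta\ge n^{\gamma-1}$. ∎

## 8. Conclusions

For dense circular complex Gaussian pencils, the anti-Hessenberg hypothesis of the structured pole-swapping algorithms cannot be removed by any preliminary congruence, except with probability tending to zero. The same holds for every fixed bandwidth. The bandwidth that is necessary and sufficient is asymptotic to $(\sqrt2/\pi)\log n$, and reaching bandwidth $o(\log n)$ requires a relative perturbation of at least $(1/4-o(1))(\log n)/n$. We have not shown that this perturbation bound is attained, and we have not treated real or non-Gaussian entries.
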